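\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nbr}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\myparagraph}[1]{\vspace{1mm}\noindent{\bfseries #1.}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Small Clusters First\\ \Large Unmixing Nearly Linearly Many Chinese Restaurant Co-Clusterings in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The additive co-clustering model of Beutel, Ahmed and Smola explains a rating matrix as a noisy sum of $s$ block-constant matrices, called stencils. Each stencil has its own row and column partitions, drawn from Chinese restaurant processes, and Gaussian block values. We ask whether these partitions can be computed from the sum. For $n\times n$ matrices, with fixed concentration parameters and variances of constant order, we show that they can. For every fixed $\eps>0$, if entries are observed at random at a rate of $sn^{\eps}$ per row, then with probability $1-o(1)$ a polynomial-time algorithm recovers both partitions of all but $o(s)$ stencils exactly. This allows up to $n^{1-\eps}$ stencils. With positive noise and $o(s/\log n)$ entries per row, no algorithm recovers a constant fraction of them. The statistical and computational thresholds of the model therefore have the same exponent. The reason is the nonparametric prior, which gives a stencil clusters of every order of size. We find a small one by its sparsity and then climb to the large ones through resolvents of the matrix.
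\end{abstract}

\section{Introduction}

Suppose that each rating is the sum of many effects, and that every effect groups the users and the movies in its own way. Can the groupings be read off from the ratings? Beutel, Ahmed and Smola \cite{accams} introduced this model, fitted it by backfitting and Gibbs sampling, and interpreted the fitted clusters as latent attributes of movies. Such an interpretation needs more than a good fit. The sum has to determine its terms, and there has to be a feasible way to find them. The approximation bounds of \cite{accams} do not address either point.

\subsection{Sums of partitions}

A sum of $s$ stencils has rank about $s$, up to logarithmic factors. Matrix completion can therefore estimate it from roughly $s$ entries per row. But completion identifies only the \emph{span} of the cluster indicators. The large clusters, which carry nearly all of the energy, are dense vectors hidden somewhere in this span. Separating dense discrete vectors becomes difficult as their number grows. The exact method of Kueng and Tropp \cite{kt} handles $O(\sqrt n)$ binary components of a noiseless, fully observed matrix, and at linear rank there is numerical evidence of computational hardness \cite{bcko}.

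We show that the Bayesian model of \cite{accams} can be unmixed up to $n^{1-\eps}$ terms, in the presence of noise and with almost the minimum number of observations.

\subsection{Small clusters as seeds}

The clusters of a Chinese restaurant process have geometrically decaying sizes. A stencil consequently has singular values of every order of magnitude, and a resolvent at level $\lambda$ brings out those blocks whose area is about $\lambda^2$.

Let $p$ be the fraction of entries observed. A level $\lambda$ stands above the noise if $\lambda\gg\sqrt{n/p}$. The blocks of all $s$ stencils at that level fill only a small part of the matrix if $s\lambda^2\ll n^2$. Both conditions hold in the window
\begin{equation}\label{eq:window}
\sqrt{n/p}\;\ll\;\lambda\;\ll\;n/\sqrt s ,
\end{equation}
which is nonempty precisely when $np\gg s$. In this window we can find one small cluster of nearly every stencil.

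A small cluster explains almost nothing by itself. However, the block values couple it to the larger clusters of the \emph{same} stencil. We prove that a resolvent turns a rough estimate of a row cluster into an accurate estimate of a column cluster further up the scale, and conversely. A bounded number of such steps reaches the largest clusters, and these determine everything else.

\subsection{Contributions}

Our results concern square matrices drawn from the model of Section~\ref{sec:model}.
\begin{itemize}
\item For fixed $\eps>0$ and $np\ge sn^\eps$, we recover the row and column partitions of all but $o(s)$ stencils in polynomial time, with probability $1-o(1)$. Recovery is exact, down to singleton clusters. No output is spurious: each is at worst a coarsening of a planted stencil (Theorem~\ref{th:main}).
\item With positive noise, we show that no estimator can do this when $np=o(s/\log n)$ (Theorem~\ref{th:lower}).
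\item The main new ingredient is that the resolvent of a random stencil separates its clusters (Lemma~\ref{lem:sep}), and still does so after $n^{1-\eps}$ other stencils are added (Lemma~\ref{lem:decouple}).
\end{itemize}

\myparagraph{Outline} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:gen} gives the model and the theorems. Section~\ref{sec:complete} deals with missing entries. Section~\ref{sec:infer} finds and grows small clusters, and Section~\ref{sec:exact} converts them into exact partitions. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:disc} discusses limitations.

\section{Related Work}\label{sec:related}

\myparagraph{Co-clustering} For a single co-clustering, recovery and estimation are well studied \cite{xu,gao,zhou}. Additive models with Chinese restaurant partitions appear in \cite{palla} for networks and in \cite{accams} for real matrices. Both papers use Markov chain sampling. We know of no earlier polynomial-time recovery guarantee for the model of \cite{accams}.

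\myparagraph{Discrete factors} Slawski, Hein and Lutsik \cite{shl} find binary factors in time exponential in the rank. The polynomial-time method of \cite{kt} requires linear independence of the pairwise products of the factors, which limits the rank to $O(\sqrt n)$. Luh \cite{luh} treats random sign factors at this dimension threshold. Barbier et al.\ \cite{bcko} study i.i.d.\ factors at linear rank. These models differ from ours, and our theorem does not apply to them.

\myparagraph{Sparsity and seeding} Dictionary learning recovers many components when all of them are sparse \cite{sww,agm}. Our seeds come from common neighborhoods in a similarity graph, as in \cite{agm}, analyzed by dependent random choice \cite{fs}. The idea that an easy part of a problem can unlock the rest is familiar from spatial coupling \cite{kmssz}. There the coupling is designed, whereas here the prior supplies it.

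\myparagraph{Borrowed techniques} Exact completion of incoherent matrices is understood at the optimal sampling rate \cite{hariri}. Our completion step uses independent batches \cite{gross}, row-norm bookkeeping \cite{chen} and ridge leverage scores \cite{am}. Lemma~\ref{lem:list} is a weak form of list-decodable mean estimation \cite{csv}, with a convex program modeled on \cite{scv}. Lemma~\ref{lem:additive} contains a weak form of the Friedgut--Kalai--Naor theorem for independent summands \cite{fkn,jow}. We prove the versions that we need.

\section{Generative Model}\label{sec:gen}

\subsection{Model}\label{sec:model}

Fix constants $\alpha,\beta>0$, $\tau\ge1$ and $\sigma\ge0$. We use the stick-breaking description of the Chinese restaurant process $\mathrm{CRP}(\alpha)$ \cite{pitman}. Draw independent $\vartheta_a\sim\mathrm{Beta}(1,\alpha)$, set $\pi_a=\vartheta_a\prod_{b<a}(1-\vartheta_b)$, and draw $n$ independent labels from $\pi$. Items with equal labels form a cluster.

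\begin{definition}[Additive Co-Clustering Model]
For $l=1,\dots,s$, independently draw row labels $c^l$ from $\mathrm{CRP}(\alpha)$, column labels $d^l$ from $\mathrm{CRP}(\beta)$, and a template $T^l$ with i.i.d.\ $\mathcal N(0,\tau_l^2)$ entries. Here $\tau_l\in[1/\tau,\tau]$ are arbitrary numbers. Put
\[
S^l_{ij}=T^l_{c^l_i,d^l_j},\qquad M=\sum_{l=1}^sS^l,\qquad X=M+\sigma Z\in\RR^{n\times n},
\]
where $Z$ has independent standard normal entries. Each entry of $X$ is observed independently with probability $p$.
\end{definition}

This is the Bayesian model of \cite{accams} with its variances held fixed. Let $J=I-\one\one^\top/n$, and write $\bar X=JXJ$ for the doubly centered version of any matrix. A partition \emph{coarsens} another if each of its cells is a union of cells of the other.

\subsection{Recovery Guarantees}

The algorithm is given $s$, $p$ and the fixed constants, but not the $\tau_l$. We count arithmetic operations on reals. Convex programs and singular value decompositions are needed only to inverse polynomial accuracy, and we suppress those errors.

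\begin{theorem}[Recovery]\label{th:main}
Fix $\eps\in(0,1)$ and suppose that $np\ge sn^\eps$. There is a randomized algorithm with running time $n^{O(1)}$, the exponent depending on $\alpha,\beta,\eps$, that outputs pairs consisting of a row partition and a column partition. With probability $1-o(1)$:
\begin{enumerate}
\item[(i)] Each output pair coarsens the two partitions of a planted stencil, and different outputs belong to different stencils. In particular there are at most $s$ outputs.
\item[(ii)] For all but $o(s)$ indices $l$, the partitions given by $(c^l,d^l)$ are output exactly.
\item[(iii)] For these $l$ the algorithm also estimates $\bar S^l$ with root mean square entry error at most $n^{-\eps/4}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower Bound]\label{th:lower}
Suppose that $\sigma>0$, $s\le n^2$ and $np=o(s/\log n)$. For any estimator that outputs at most $s$ row partitions, the expected number of $l$ for which the partition given by $c^l$ is among them is $o(s)$.
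\end{theorem}

\subsection{Scales}

Until Section~\ref{sec:lower} we work under the hypothesis of Theorem~\ref{th:main}, so $s\le n^{1-\eps}$. We take $n$ large and, by transposing, $\alpha\le\beta$. Logarithms are natural, and $\nbr{\cdot}$ is the Euclidean or operator norm.

Set $L=\exp((\log n)^{2/3})$. We write $u\lesssim v$ for $u\le L^Cv$, where $C$ depends only on the fixed constants. This absorbs logarithms, and $L^C=n^{o(1)}$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Polynomially many such events hold simultaneously w.o.p.

Choose $k=O(\log n)$ with $(\beta/(\beta+1))^{k-1}\le n^{-4}$. With probability $1-o(1)$ no label reaches $k$. We may therefore merge all labels from $k$ onward and assume that labels lie in $\{1,\dots,k\}$. Let $A^l_a$ and $B^l_a$ be the row and column clusters with label $a$. We omit $l$ when one stencil is in view. Define
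\begin{gather*}
x_a=ne^{-a/\alpha},\qquad y_a=ne^{-a/\beta},\qquad \lambda_a=\sqrt{x_ay_a},\qquad
t=n^{1-3\eps/4}/s,\qquad \nu=\sqrt{nt},\\
h=\frac{\eps\alpha}{200\beta},\qquad H=n^h,\qquad \Delta=\lfloor\alpha h\log n\rfloor,\qquad a_1=\lceil36\beta h\log n\rceil .
\end{gather*}
Thus $x_a$ and $y_a$ are nominal cluster sizes. Let $a_0$ be the least integer with $\lambda_{a_0}\le n^{1-\eps/4}/\sqrt s$. This level lies in the window \eqref{eq:window}. We shall climb from label $a_0$ past label $a_1$ in steps of $\Delta$. Since $\lambda_a^2/n\le x_a\le\lambda_a$, we have $a_0\ge(\eps\alpha/4)\log n>a_1+1$, and
\begin{equation}\label{eq:scales}
\begin{gathered}
n^{\eps/4}\le t\le n/s,\qquad \nu/\lambda_{a_0}\lesssim n^{-\eps/8}\le H^{-25},\qquad x_{a_0}\gtrsim n^{\eps/2},\\
n^{1-0.18\eps}\lesssim x_{a_1}\le y_{a_1}\le nH^{-36},\qquad e^{\Delta/\beta}\le e^{\Delta/\alpha}\le H .
\end{gathered}
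\end{equation}

\begin{lemma}[Cluster Sizes]\label{lem:sizes}
With probability $1-o(1)$ a given stencil is \emph{regular}, meaning that whenever $x_a\ge n^{\eps/4}$,
\[
|A_a|\ge x_a/L,\qquad \sum_{b\ge a}|A_b|\le Lx_a,\qquad n\pi_a\le Lx_a,
\]
and that the same holds for the columns with $y_a$ in place of $x_a$.
\end{lemma}
\begin{proof}
The variables $-\log(1-\vartheta_b)$ are exponential with mean $1/\alpha$. By Bernstein's inequality, $\prod_{b<a}(1-\vartheta_b)$ is within a factor $L^{1/4}$ of $e^{-a/\alpha}$ for all $a<k$, except with probability $k\exp(-\Omega((\log n)^{1/3}))$. Also $\min_{a<k}\vartheta_a\ge L^{-1/2}$ except with probability $O(kL^{-1/2})$. Given the weights, the counts in question are binomial with polynomially large means. They are within a factor two of those means w.o.p.
\end{proof}

\subsection{Concentration}

We use two standard results. The first is the matrix Bernstein inequality \cite{tropp}. If $\Xi_i$ are independent centered matrices of dimensions $n^{O(1)}$ with $\nbr{\Xi_i}\le b$, and both $\nbr{\sum\EE\Xi_i\Xi_i^\top}$ and $\nbr{\sum\EE\Xi_i^\top\Xi_i}$ are at most $v$, then $\nbr{\sum\Xi_i}\lesssim\sqrt v+b$ w.o.p. For independent positive semidefinite summands of norm at most $b$, it gives $\nbr{\sum\Xi_i}\lesssim\nbr{\sum\EE\Xi_i}+b$. The second is the Vapnik--Chervonenkis inequality \cite{vc}. For $n$ i.i.d.\ points in $\RR^d$, w.o.p.\ the empirical and true probabilities of every halfspace differ by $\lesssim\sqrt{d/n}$.

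Let $N^l=X-S^l$ be the background against which stencil $l$ is seen. It is independent of that stencil. Let $U,V\in\{0,1\}^{n\times sk}$ have the row and column cluster indicators as their columns. Then $M=UTV^\top$ with $T=\diag(T^1,\dots,T^s)$.

\begin{lemma}[Concentration]\label{lem:conc}
The following statements and their transposes hold w.o.p.
\begin{enumerate}
\item[(a)] $\nbr T\lesssim1$, $\nbr Z\lesssim\sqrt n$ and $\max|X_{ij}|\lesssim\sqrt s$.
\item[(b)] $\nbr{\bar X^\top v}^2\lesssim n(s+m)\nbr v^2$ for every $m$ and every $v$ with at most $m$ nonzero entries.
\item[(c)] $\nbr{(\bar N^l)^\top\one_A}_\infty\lesssim\sqrt{s|A|}$ for every $l$ and every union $A$ of row clusters of stencil $l$.
\item[(d)] For every label $a$ and every set $R$ of rows, summing over nonempty clusters,
\[
\sum_l\frac{\bigl(|A^l_a\cap R|-|A^l_a||R|/n\bigr)^2}{|A^l_a|}\lesssim|R| .
\]
\end{enumerate}
\end{lemma}
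\begin{proof}
Part (a) consists of standard Gaussian bounds.

For (b), condition on the weights and put $U_0=U-\EE U$, so that $JU=JU_0$. For unit vectors $v$ and $\theta=(\theta_l)_l$, the number $v^\top U_0\theta$ is a sum of independent centered terms, one for each $(i,l)$, with ranges of length at most $2|v_i|\nbr{\theta_l}$. By Hoeffding's inequality it exceeds $z$ with probability at most $e^{-z^2/2}$. A union bound over supports and $1/4$-nets gives $\nbr{U_0^\top v}\lesssim\sqrt{s+m}\nbr v$ for all $m$-sparse $v$. In particular $\nbr{U_0}\lesssim\sqrt n$, and likewise $\nbr{JV}\lesssim\sqrt n$. Since $\nbr{v-Jv}\le\sqrt{m/n}\nbr v$, we get $\nbr{U^\top Jv}\lesssim\sqrt{s+m}\nbr v$. Now use (a).

For (c) it suffices to treat a single cluster $A$. The vector $J\one_A$ has sum zero and norm at most $\sqrt{|A|}$. By Hoeffding's inequality, its inner product with each cluster indicator of another stencil is $\lesssim\sqrt{|A|}$ in absolute value. Given all labels, each entry of $(N^l)^\top J\one_A$ is thus a centered Gaussian of variance $\lesssim s|A|$. Applying $J$ at most doubles the maximum entry.

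For (d), the vectors $u_l=J\one_{A^l_a}/\sqrt{|A^l_a|}$, taken to be zero for empty clusters, are independent and have norm at most one. Exchangeability gives $\EE u_lu_l^\top\preceq I/(n-1)$. Hence $\nbr{\sum_lu_lu_l^\top}\lesssim1$. Evaluate this quadratic form at $\one_R$.
\end{proof}

The \emph{ridge leverage} of row $i$ of a matrix $G$ at level $\lambda$ is
\begin{equation}\label{eq:lev}
\bigl[GG^\top(GG^\top+\lambda^2I)^{-1}\bigr]_{ii}=\min_w\Bigl\{\nbr w^2+\lambda^{-2}\nbr{G^\top(e_i-w)}^2\Bigr\}.
\end{equation}
It is nonincreasing in $\lambda$. Column leverages are defined by transposition.

\begin{lemma}[Leverage]\label{lem:lev}
There is $\mu=L^C/t$ such that w.o.p.\ all row and column ridge leverages of $\bar X$ and of every $\bar N^l$ at level $\nu$ are at most $\mu$.
\end{lemma}
\begin{proof}
Condition on the weights. For $\theta_0\in\RR$ and $\theta_1,\dots,\theta_s\in\RR^k$ put
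\[
g_\theta(i)=\theta_0+\sum_l\theta_l(c^l_i),\qquad \Lambda(\theta)=n\,\EE g_\theta(i)^2+t\sum_{l\ge1}\nbr{\theta_l}^2 .
\]
Taking moments of $\theta_l$ under $\pi^l$, we have $\EE g_\theta^2=(\EE g_\theta)^2+\sum_l\Var\theta_l$ and
\[
(n\pi^l_a+t)(\theta_l(a)-\EE\theta_l)^2\le4\bigl(n\Var\theta_l+t\nbr{\theta_l}^2\bigr).
\]
By Cauchy--Schwarz,
\[
g_\theta(i)^2\le\rho_i\Lambda(\theta),\qquad\text{where}\quad\rho_i=\frac1n+\sum_l\frac4{n\pi^l_{c^l_i}+t}.
\]
The summands are independent and at most $4/t$, and $\EE\rho_i\le(1+4sk)/n$. Hence $\rho_i\lesssim1/t$ w.o.p.

In coordinates where $\Lambda$ is the squared Euclidean norm, the functionals $\theta\mapsto g_\theta(i)$ are i.i.d.\ vectors of squared norm at most $\rho_i$. Truncating them at squared norm $\lesssim1/t$ changes their second moments negligibly, since always $\rho_i\le1+4s$. As $t\ge n^{\eps/4}$, matrix Bernstein shows that w.o.p.
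\[
\sum_ig_\theta(i)^2+t\sum_{l\ge1}\nbr{\theta_l}^2\ge\tfrac12\Lambda(\theta)\qquad\text{for all }\theta .
\]
So $\theta\mapsto g_\theta(i)$ has squared norm $\lesssim1/t$ with respect to the form on the left. By duality there are $w,z$ with $\nbr w^2+\nbr z^2\lesssim1/t$ such that
\[
g_\theta(i)=\sum_jw_jg_\theta(j)+\sqrt t\sum_{l\ge1}\inner{z_l}{\theta_l}\qquad\text{for all }\theta.
\]
This says that $\one^\top w=1$ and $\nbr{U^\top(e_i-w)}\lesssim1$.

The vector $w$ is independent of the templates and the noise. Given the labels, the entries of $X^\top(e_i-w)$ and $(N^l)^\top(e_i-w)$ are therefore centered Gaussians of variance $\lesssim1$. These vectors have squared norm $\lesssim n$ w.o.p. Insert $w$ in \eqref{eq:lev}, using $J(e_i-w)=e_i-w$ and $\nu^2=nt$.
\end{proof}

\section{Matrix Completion}\label{sec:complete}

We use a bounded number $K$ of independent \emph{batches}, each containing every entry of $X$ independently with probability $q=sn^{\eps-1}/K$. Their union has rate at most $p$, so they can be simulated from the observations. The noise $Z$ is part of $X$ and is shared by all batches.

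Let $\tilde X$ equal $X/q$ on one batch and zero elsewhere. For any $v$ chosen independently of that batch, with $\nbr v_\infty\le1$, Bernstein's inequality gives w.o.p.
\begin{equation}\label{eq:sample}
\nbr{(\tilde X-X)v}_\infty+\nbr{(\tilde X-X)^\top v}_\infty\lesssim\sqrt{sn/q}+\sqrt s/q\lesssim n^{1-\eps/2}.
\end{equation}
This is accurate enough for large clusters. For small ones we need a better estimate.

\begin{lemma}[Completion]\label{lem:complete}
From $O(1/\eps)$ batches one can compute in polynomial time a matrix $Y$ of rank at most $sk$ such that $\nbr{Y-\bar X}\lesssim\nu$ and $\nbr{Y-\bar M}\lesssim\nu$ w.o.p.
\end{lemma}
\begin{proof}
Use \eqref{eq:sample} to estimate and remove the row and column means. From then on we observe entries of a matrix $X'$ with $JX'J=\bar X$ and $\max|X'_{ij}-\bar X_{ij}|\le1$.

Suppose that we have $\hat X$ and $r\ge\sqrt n$ such that every row and column of $\bar X-\hat X$ has norm at most $r$. Initially $\hat X=0$ and $r=n$.

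\emph{Sampling.} Let $D=X'-\hat X$, and obtain $D'$ by zeroing the entries of $D$ that exceed $r\sqrt q$ in absolute value. Let $\tilde D$ equal $D'/q$ on a fresh batch and zero elsewhere. We can compute
\[
Y_1=J(\hat X+\tilde D)J=\bar X+E_1,\qquad E_1=J(\tilde D-D)J .
\]
The rows and columns of $D-D'$ have $\ell_1$ norm at most $4r/\sqrt q$. The entries of $\tilde D-D'$ are independent, centered and bounded by $r/\sqrt q$, and their variances sum to at most $4r^2/q$ in each row and column. By matrix Bernstein, w.o.p.\ $\nbr{E_1}\le b$, where $b=L^Cr/\sqrt q$. Next let $Q$ be a fixed matrix with row norms at most $\sqrt\mu$. The same two estimates, applied row by row, show that the rows of $E_1Q$ and of $E_1^\top Q$ have norm $\lesssim\sqrt\mu\,b$. Here we use that left multiplication by $J$ at most doubles the largest row norm.

\emph{Update.} By semidefinite programming find $0\preceq P,Q\preceq I$, with diagonal entries at most $\mu$, such that $\nbr{(I-P)Y_1}$ and $\nbr{Y_1(I-Q)}$ are at most $b+\nu$. By Lemma~\ref{lem:lev}, the matrix $P_*=\bar X\bar X^\top(\bar X\bar X^\top+\nu^2I)^{-1}$ and its column analogue are feasible. The rows of $P$, $Q$ and $P_*$ have norm at most $\sqrt\mu$.

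Repeat the sampling step on a fresh batch to get $Y_2=\bar X+E_2$, and set $\hat X_{\rm new}=Y_2-(I-P)Y_2(I-Q)$. Then
\[
\bar X-\hat X_{\rm new}=(I-P_*)\bar X(I-Q)+(P_*-P)\bar X(I-Q)-E_2Q-PE_2(I-Q).
\]
We have $\nbr{e_i^\top(I-P_*)\bar X}^2=\nu^2[P_*(I-P_*)]_{ii}\le\nu^2\mu$ and $\nbr{\bar X(I-Q)}\le2b+\nu$. So all four terms have row norms $\lesssim\sqrt\mu\,(b+\nu)$. Columns are symmetric. Since $\mu/q\lesssim n^{-\eps/4}$, we may replace $r$ by $L^C(n^{-\eps/8}r+\sqrt n)$.

After $O(1/\eps)$ updates, $r\lesssim\sqrt n$. One more sampling step gives $\nbr{Y_1-\bar X}\lesssim\sqrt{n/q}\le\nu$. Let $Y$ be a best approximation of $Y_1$ of rank at most $sk$. The claim follows because $\bar M$ has rank at most $sk$ and $\nbr{\bar X-\bar M}\lesssim\sqrt n\le\nu$.
\end{proof}

\section{Inferring Clusters}\label{sec:infer}

We work in $\RR^{2n}$, with one coordinate for each row and each column. Vectors on one side are padded with zeros. For $G\in\RR^{n\times n}$ define
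\[
\mathsf K(G)=\begin{pmatrix}0&G\\-G^\top&0\end{pmatrix},\qquad
\Gamma_\lambda(G)=\bigl(I+\mathsf K(G)/\lambda\bigr)^{-1},\qquad F_\lambda(G)=I-\Gamma_\lambda(G).
\]
Since $\mathsf K$ is skew-symmetric, $\Gamma$ and $F$ have norm at most one, and the resolvent identity gives $\nbr{F_\lambda(G)-F_\lambda(G')}\le\nbr{G-G'}/\lambda$. The diagonal blocks of $\Gamma$ are $(I+GG^\top/\lambda^2)^{-1}$ and $(I+G^\top G/\lambda^2)^{-1}$, and its off-diagonal part is skew-symmetric. Moreover
\begin{equation}\label{eq:FF}
F^\top F=\tfrac12(F+F^\top)=\diag\bigl(GG^\top(GG^\top+\lambda^2I)^{-1},\;G^\top G(G^\top G+\lambda^2I)^{-1}\bigr).
\end{equation}
In particular, the squared column norms of $F$ are the ridge leverages.

\subsection{A Single Stencil}

Rows in one cluster of a stencil $S$ are equal. So the vector
\[
f_a=F_{\lambda_a}(\bar S)\,e_i
\]
is the same for all $i\in A_a$. It is constant on each cluster, and we write $f_a(B)$ for its value on $B$. The next lemma says that these values tell the column clusters apart.

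\begin{lemma}[Separation]\label{lem:sep}
With probability $1-o(1)$, a given stencil has the following property, and the analogous one with rows and columns exchanged. For all $2\le a\le a_0$, all $b\le a$ and every nonempty column cluster $B'\ne B_b$,
\[
|f_a(B_b)-f_a(B')|\gtrsim\frac{y_a}{y_b}\cdot\frac1{\lambda_a}.
\]
\end{lemma}
\begin{proof}
Condition on regular partitions and fix $a$, $b$ and $B'=B_{b'}$. Write $T$ for the template of this stencil, $\lambda=\lambda_a$ and $\Gamma=\Gamma_\lambda(\bar S)$. Put $m=\min(|B_b|,|B'|)$ and
\[
u=J\one_{A_a},\qquad w=\frac{\one_{B_b}}{|B_b|}-\frac{\one_{B'}}{|B'|},\qquad\omega=\frac{e_b}{|B_b|}-\frac{e_{b'}}{|B'|}\in\RR^k .
\]
The compression of $\Gamma$ to $u,w$ has the form
\[
\Theta=[u\;w]^\top\Gamma\,[u\;w]=\begin{pmatrix}\gamma_1&-\gamma_0\\\gamma_0&\gamma_2\end{pmatrix}.
\]
Since $|A_a|f_a=F_\lambda(\bar S)u$ and $w^\top u=0$, the difference to be bounded equals $|\gamma_0|/|A_a|$. We bound $\gamma_1$ and $\gamma_2$ first. We use that a uniform unit vector in a space of dimension at most $k$ has inner product at least $1/L$ in absolute value with a given unit vector, except with probability $O(\sqrt k/L)$.

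\emph{The entry $\gamma_1$.} For every nonzero $g$, Cauchy--Schwarz gives
\begin{equation}\label{eq:test}
\gamma_1\ge\frac{\inner ug^2}{\nbr g^2+\nbr{\bar S^\top g}^2/\lambda^2}.
\end{equation}
Choose a unit vector $\xi\in\RR^a$ with sum zero and $\sum_c\xi_cT_{cd}=0$ for all $d\le a-2$. Up to sign, it is uniform on the unit sphere of the sum-zero hyperplane. Take $g=\sum_{c\le a}\xi_c\one_{A_c}/|A_c|$. Then $Jg=g$, $|\inner ug|=|\xi_a|\gtrsim1$ and $\nbr g^2\lesssim1/x_a$. The vector $S^\top g$ has entries $\lesssim1$ and vanishes on $B_1,\dots,B_{a-2}$. So $\nbr{\bar S^\top g}^2/\lambda^2\lesssim y_a/\lambda^2=1/x_a$. Hence $\gamma_1\gtrsim x_a$.

\emph{The entry $\gamma_2$.} Let $\mathcal D=\{1,\dots,a\}\cup\{b'\}$. Choose a unit vector $\xi\in\RR^{\mathcal D}$ with sum zero and $\sum_dT_{cd}\xi_d=0$ for all $c\le|\mathcal D|-2$. Take $g=\sum_{d\in\mathcal D}\xi_d\one_{B_d}/|B_d|$. The projection of $\omega$ on the sum-zero hyperplane has norm at least $1/(\sqrt2m)$, as one sees by pairing it with $e_b-e_{b'}$. Therefore $|\inner wg|=|\inner\omega\xi|\gtrsim1/m$. Also
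\[
\nbr g^2+\frac{\nbr{\bar Sg}^2}{\lambda^2}\lesssim\frac1m+\frac1{y_a}+\frac{x_a}{\lambda^2}\lesssim\frac{y_b}{y_a}\cdot\frac1m,
\]
because $m\lesssim y_b$. The column version of \eqref{eq:test} gives $\gamma_2\gtrsim y_a/(y_bm)$.

\emph{The entry $\gamma_0$.} Write $T=T_0+z\,e_a\omega^\top$ with $T_0$ orthogonal to $e_a\omega^\top$. The scalar $z$ is Gaussian, independent of $T_0$, with standard deviation at least $m/(\sqrt2\tau)$. It enters $\mathsf K(\bar S)$ through the term $z(uw^\top-wu^\top)$. The matrix $\Theta=\Theta(z)$ is invertible, since its symmetric part is positive definite. By the Woodbury identity,
\[
\Theta(z)^{-1}=\Theta(0)^{-1}+\frac z\lambda\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
The upper right entry on the left is $\gamma_0/(\gamma_1\gamma_2+\gamma_0^2)$. On the right it is $z/\lambda$ plus a function of $T_0$. Its absolute value is thus at least $m/(L\lambda)$, except with probability $O(1/L)$. Consequently
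\[
|\gamma_0|\ge\frac{\gamma_1\gamma_2m}{L\lambda}\gtrsim\frac{x_a}\lambda\cdot\frac{y_a}{y_b}.
\]
Divide by $|A_a|\lesssim x_a$, and take a union bound over the at most $k^3$ triples $(a,b,b')$.
\end{proof}

For the large clusters we need two simpler facts.

\begin{lemma}[Large Clusters]\label{lem:large}
With probability $1-o(1)$, a given stencil has the following properties.
\begin{enumerate}
\item[(a)] For $a\le a_1$, the values of $\bar S^\top\one_{A_a}$ on distinct column clusters differ by $\gtrsim|A_a|$. The same holds with rows and columns exchanged.
\item[(b)] There is $v=\sum_{d\le a_1+1}\xi_d\one_{B_d}/|B_d|$ with $\nbr\xi\lesssim1$ and $\nbr{\bar Sv-J\one_{A_1}}\lesssim H^{-18}\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on regular partitions. Each difference in (a) is a centered Gaussian with standard deviation at least $|A_a|(1-|A_a|/n)/\tau$. This is $\gtrsim|A_a|$ because $|A_1|,|A_2|\gtrsim n$. Use Gaussian anti-concentration and a union bound.

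For (b), choose a unit vector $\xi'\in\RR^{a_1+1}$ with sum zero and $(T\xi')_c=0$ for $2\le c\le a_1$. It does not depend on the first row of $T$, so $|(T\xi')_1|\ge1/L$ with probability $1-o(1)$. Put $\xi=\xi'/(T\xi')_1$. Then $Jv=v$. The vector $Sv-\one_{A_1}$ has entries $\lesssim1$ and vanishes on $A_1,\dots,A_{a_1}$. By \eqref{eq:scales} its support has size $\lesssim nH^{-36}$.
\end{proof}

\subsection{Many Stencils}

We now add the background. On a small cluster of the given stencil, it hardly changes the resolvent.

\begin{lemma}[Decoupling]\label{lem:decouple}
With probability $1-o(1)$, a given stencil has the following property, and the analogous one for column clusters. For all $a_1\le a\le a_0$, the columns of $F_{\lambda_a}(Y)$ indexed by $A_a$ form a matrix within $H^{-17}$ of $f_a\one^\top$ in operator norm.
\end{lemma}
\begin{proof}
Fix $a$ and write $\lambda=\lambda_a\ge\nu$. Let the subscripts $X,S,N$ refer to $\bar X$, $\bar S^l$ and $\bar N^l$. Let $\Pi_A$ be the coordinate projection onto $A_a$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each cluster of the stencil and have sum zero on each side.

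Condition on a background that satisfies Lemma~\ref{lem:lev}. The columns of $F_N$ then have squared norm at most $\mu$. Given the weights, each row joins $A_a$ independently with probability $\pi_a$. Matrix Bernstein gives $\nbr{F_N\Pi_A}^2\lesssim\pi_a+\mu$. Exchangeability gives $\EE\Pi\preceq kI/(n-1)$, so $\EE\nbr{F_N\Pi}_{\rm Frob}^2\lesssim\mu$. By Markov's inequality, regularity and \eqref{eq:scales}, with probability $1-o(1)$ we have, for all $a$ in the range,
\begin{equation}\label{eq:small}
\nbr{F_N\Pi_A}+\nbr{F_N\Pi}\lesssim H^{-18}.
\end{equation}

Let $v$ be a unit vector supported on $A_a$. Put $g=\Gamma_Xv$ and $z=\mathsf K_Sg/\lambda$, and note that $\Pi z=z$. From $(I+\mathsf K_N/\lambda)g=v-z$ we get
\[
g+z=v-F_Nv+F_Nz .
\]
From $(I+\mathsf K_S/\lambda)g=g+z$ we get $g=\Gamma_S(g+z)$ and $z=F_S(g+z)$. Hence $\nbr z\le2+\nbr z/2$, that is, $\nbr z\le4$. Therefore
\[
\nbr{\Gamma_Xv-\Gamma_Sv}=\nbr{\Gamma_S(F_Nz-F_Nv)}\lesssim H^{-18}
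\]
by \eqref{eq:small}. Finally $\nbr{F_\lambda(Y)-F_X}\lesssim\nu/\lambda\lesssim H^{-25}$.
\end{proof}

Call a stencil \emph{typical} if it satisfies the conclusions of Lemmas~\ref{lem:sizes}, \ref{lem:sep}, \ref{lem:large} and \ref{lem:decouple}. The failure probabilities are uniform in $l$. By Markov's inequality, with probability $1-o(1)$ all but $o(s)$ stencils are typical.

\subsection{Finding Seeds}

\begin{definition}[Seed]
A set $R$ of rows is a \emph{seed} for $A_a$ if $|R\cap A_a|\ge x_a/H$ and $|R|\le H^3x_a$. Seeds for $B_a$ are defined in the same way with $y_a$.
\end{definition}

A seed may consist mostly of wrong rows. This tolerance is what makes seeds easy to find.

\begin{lemma}[Seeds]\label{lem:seed}
From $Y$ one can compute, in polynomial time, a list of sets that w.o.p.\ contains a seed for $A^l_{a_0}$ for all but $3s/L$ of the typical stencils.
\end{lemma}
\begin{proof}
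Write $x=x_{a_0}$, $\lambda=\lambda_{a_0}$ and $A=A^l_{a_0}$. Since $x\le\lambda$, we have $sx^2\le n^{2-\eps/2}$. Let $G$ be the row block of $F_\lambda(Y)$. It is a symmetric contraction of rank at most $sk$, so $\nbr G_{\rm Frob}^2\lesssim s$. Below, $l$ ranges over typical stencils.

\emph{A sparse graph that is dense on $A$.} Let $f=f_{a_0}$. Lemma~\ref{lem:sep}, applied to $B_{a_0}$ and $B_{a_0-1}$, gives $\nbr f^2\gtrsim y_{a_0}/\lambda^2=1/x$. By \eqref{eq:FF}, every entry of $F_\lambda(\bar S)$ on $A\times A$ equals $\nbr f^2$. By Lemma~\ref{lem:decouple},
\begin{equation}\label{eq:mass}
\sum_{i\ne j\in A}G_{ij}\ge|A|(|A|-1)\nbr f^2-2H^{-17}|A|\gtrsim x .
\end{equation}
For two fixed distinct rows, the number of stencils with $n\pi_{a_0}\le Lx$ that put both in $A$ has mean at most $sL^2x^2/n^2\le1$. So w.o.p.\ this number is $\lesssim1$ for every pair. Summing over stencils and averaging, all but $s/L$ of them satisfy
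\begin{equation}\label{eq:energy}
\sum_{i\ne j\in A}G_{ij}^2\lesssim1 .
\end{equation}
Join distinct rows $i,j$ if $G_{ij}\ge L^{-C}/x$. Take $C$ large enough that the remaining entries contribute at most half of \eqref{eq:mass}. The graph has $\lesssim sx^2$ edges. By \eqref{eq:mass}, \eqref{eq:energy} and Cauchy--Schwarz, $\gtrsim x^2$ of them lie inside $A$.

\emph{Removing high degrees.} Let $R_0$ be the set of rows of degree above $n/(2H)$, so $|R_0|\lesssim sx^2H/n$. By Lemma~\ref{lem:conc}(d), all but $s/L$ stencils satisfy
\[
|A\cap R_0|\lesssim\frac{x|R_0|}n+\sqrt{\frac{x|R_0|}s}\lesssim x\bigl(Hn^{-\eps/2}+H^{1/2}n^{-\eps/8}\bigr)\le\frac xH .
\]
Delete all edges that meet $R_0$. There remain $\gtrsim x^2$ edges inside $A$. Let $\mathcal E(j)$ be the neighborhood of $j$ in the resulting graph.

\emph{Few rows have many neighbors in $A$.} Call $j$ \emph{heavy} for $l$ if $|\mathcal E(j)\cap A|\ge|A|/H$. As $|\mathcal E(j)|\le n/(2H)$, such an $l$ contributes $\gtrsim x/H^2$ to the sum in Lemma~\ref{lem:conc}(d) for the set $\mathcal E(j)$. So $j$ is heavy for $\lesssim H^2|\mathcal E(j)|/x$ stencils. Sum over $j$ and average. All but $s/L$ stencils have $\lesssim H^2x$ heavy rows.

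\emph{The list.} Put $r=\lceil2/h\rceil$, and list the common neighborhoods of all $r$-tuples of rows. Take a stencil outside the three exceptional sets. Let $R$ be the common neighborhood of $r$ independent uniform elements of $A$. By convexity,
\[
\EE|R\cap A|=\sum_{j\in A}\bigl(|\mathcal E(j)\cap A|/|A|\bigr)^r\gtrsim x .
\]
Since $|A|\le Lx$, we have $|R\cap A|\ge x/H$ with probability $\gtrsim1$. The probability that $R$ contains a row that is not heavy is at most $nH^{-r}\le1/n$. So some tuple gives a seed.
\end{proof}

\subsection{Growing Seeds}

By Lemma~\ref{lem:decouple}, the correct members of a seed index columns of $F$ that lie near $f_a$. The wrong members are arbitrary. The following lemma extracts $f_a$ in spite of them.

\begin{lemma}[List Decoding]\label{lem:list}
Let $\Phi$ be a matrix with $\nbr\Phi\le1$ and columns $\phi_j$, $j\in R$. Let $\eta\le1$. In polynomial time one can compute a list of at most $|R|^2$ vectors with the following property. Suppose that $R_1\subseteq R$ has size $m\ge|R|/\kappa$ and that $\nbr{\Phi_{R_1}-f\one^\top}\le\eta$ for some $f$. Then the list contains $\hat f$ with $\nbr{\hat f-f}^2=O(\kappa^3\eta/m)$.
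\end{lemma}
\begin{proof}
Try every value of $m$. Consider symmetric matrices $W$ indexed by $R$, with row sums $w=W\one$, subject to the convex constraints
\[
W\succeq0,\qquad0\le W_{ij}\le1/m,\qquad\nbr{\Phi(\diag(w)-W)}\le\eta .
\]
Both $I/m$ and $W_*=\one_{R_1}\one_{R_1}^\top/m$ are feasible. Maximize $\sum_j\log w_j$ to within $1$, and list the vectors $\hat f_j=\Phi We_j/w_j$.

Mix $W_*$ into $W$ with weight $1/(2\kappa)$. Each $\log w_j$ decreases by at most $1/\kappa$, for a total loss of at most $m$. Each $j\in R_1$ with $w_j<1/(200\kappa)$ gains at least $\log100>4$. By near-optimality, the set $R_2$ of those $j\in R_1$ with $w_j\ge1/(200\kappa)$ has size at least $m/2$.

Let $E$ have columns $\hat f_j-f$ for $j\in R_2$. Column $j$ of $\Phi(\diag(w)-W)$ is $w_j(\phi_j-\hat f_j)$, so $\nbr E\le201\kappa\eta$. Since $\tr W\le\kappa$ and $\sqrt m\nbr f\le2$, the nuclear norm of $E$ is at most $200\kappa^2+2$. The squared Frobenius norm is at most the product of these two norms, which is $O(\kappa^3\eta)$. Average over $R_2$.
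\end{proof}

A \emph{slice} of a vector in $\RR^n$ is the set of indices at which its value lies in a given interval. A vector has $O(n^2)$ slices. Suppose that a vector $\hat f$ approximates a vector $f$ that is constant on a set $B$ and differs from that constant by at least $2\gamma$ off $B$. Then some slice of $\hat f$ agrees with $B$ at every index where $|\hat f-f|<\gamma$.

\begin{lemma}[Growth]\label{lem:grow}
Let $a_1\le a\le a_0$ and $b=a-\Delta$. Given $Y$ and a set $R$ of rows, one can compute in polynomial time a list of sets of columns with the following property. If $R$ is a seed for $A_a$ in a typical stencil, then the list contains $R'$ with $|R'\mathbin\triangle B_b|\le|B_b|/H$. In particular $R'$ is a seed for $B_b$. The same holds with rows and columns exchanged.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:list} to the columns of $F_{\lambda_a}(Y)$ indexed by $R$, with $\eta=H^{-17}$. Restrict each resulting vector to the column coordinates and list all its slices.

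By Lemma~\ref{lem:decouple} we may take $R_1=R\cap A_a$, $\kappa=H^4$ and $m\ge x_a/H$. So some vector satisfies $\nbr{\hat f-f_a}^2\lesssim H^{-4}/x_a$. By Lemma~\ref{lem:sep} and \eqref{eq:scales}, the value of $f_a$ on $B_b$ differs from its values on all other columns by at least $2\gamma$, where $\gamma\gtrsim1/(H\lambda_a)$. The number of columns at which the error is at least $\gamma$ is
\[
\lesssim\frac{H^{-4}}{x_a}\,H^2\lambda_a^2=\frac{y_a}{H^2}\lesssim\frac{|B_b|}{H^2}.
\]
For large $n$ this is at most $|B_b|/H$.
\end{proof}

\section{Exact Recovery}\label{sec:exact}

\subsection{Removing the Last Errors}

Once the clusters are large, we can work with the matrix itself. The \emph{profile} of a set $R$ of rows is the vector $\varphi_R=J\tilde X^\top J\one_R$, computed from a batch independent of $R$. Profiles of column sets are defined by transposition. One batch serves polynomially many sets.

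\begin{lemma}[Profiles]\label{lem:profile}
W.o.p.\ the following holds for every $l$, every union $A$ of row clusters of stencil $l$, and every $\gamma\ge n^{1-\eps/3}$. If $e=|R\mathbin\triangle A|$, then the number of columns at which $\varphi_R$ differs from $(\bar S^l)^\top\one_A$ by at least $\gamma$ is $\lesssim n(s+e)e/\gamma^2$. The transposed statement also holds.
\end{lemma}
\begin{proof}
The difference equals
\[
(\varphi_R-\bar X^\top\one_R)+(\bar N^l)^\top\one_A+\bar X^\top(\one_R-\one_A).
\]
The first two terms have entries $\lesssim n^{1-\eps/2}$, by \eqref{eq:sample} and Lemma~\ref{lem:conc}(c). Together they are below $\gamma/2$. The third has squared norm $\lesssim n(s+e)e$ by Lemma~\ref{lem:conc}(b).
\end{proof}

\begin{lemma}[Candidates]\label{lem:cand}
One can compute in polynomial time lists of row sets and column sets that, with probability $1-o(1)$, contain $A^l_1$ and $B^l_1$ for $s-o(s)$ typical stencils.
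\end{lemma}
\begin{proof}
Start from the list of Lemma~\ref{lem:seed}. Apply Lemma~\ref{lem:grow} to every listed set, alternating sides, until the label falls below $a_1$. This takes at least one round and $O(1/h)$ rounds in all. For each typical stencil that had a seed, we obtain a set within $|A|/H$ elements of one of its clusters $A$. This cluster has label below $a_1$, so $|A|\gtrsim n^{1-0.18\eps}$.

Now repeatedly replace each listed set by all slices of its profile, with a fresh batch in each round. In the first round, Lemma~\ref{lem:large}(a) lets us use Lemma~\ref{lem:profile} with $\gamma\gtrsim|A|$. We obtain the cluster with label $1$ on the other side, with
\[
\lesssim\frac nH\Bigl(\frac s{|A|}+\frac1H\Bigr)\lesssim\frac n{H^2}
\]
errors. In later rounds we pass between $A_1$ and $B_1$ with $\gamma\gtrsim n$. An error count $e\le n/H$ then becomes $\lesssim e(s+e)/n\lesssim e/H$. After $\lceil2/h\rceil$ such rounds the count is below one, hence zero. One more round gives the other side exactly. Keep the last two lists.
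\end{proof}

\subsection{Discarding False Candidates}

The lists also contain many meaningless sets. We remove them with two tests. Put $\gamma=n/H$ and compute profiles from one more fresh batch.

\myparagraph{Additivity test} A row set $R$ passes if there is $v$ with $\nbr v\le n^{-1/2+\eps/8}$ and $\nbr{J\one_R-Yv}\le H^{-17}\sqrt n$. This is a convex feasibility problem.

\myparagraph{Margin test} A row set $R$ and a column set $R'$ pass if $|\varphi_R(j)-\varphi_R(j')|\ge2\gamma$ for all $j\in R'$ and $j'\notin R'$, and if the same holds with $R$ and $R'$ exchanged.

\begin{lemma}[Additivity]\label{lem:additive}
W.o.p., the cluster $A_1$ of every typical stencil passes the additivity test. Every set that passes is within $n/H^4$ elements of a union of row clusters of a single stencil.
\end{lemma}
\begin{proof}
For $v$ as in the test, Lemma~\ref{lem:complete} shows that $Yv$, $\bar Xv$ and $\bar Mv$ agree up to $\lesssim n^{1/2-\eps/4}\le H^{-50}\sqrt n$ in norm.

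For the first claim take $v$ from Lemma~\ref{lem:large}(b). By \eqref{eq:scales}, $\nbr v\lesssim n^{-1/2+0.09\eps}$. Lemma~\ref{lem:conc}(c) gives $\nbr{\bar N^lv}_\infty\lesssim\sqrt{s/y_{a_1}}\lesssim n^{-0.41\eps}$. Hence $\nbr{J\one_{A_1}-Yv}\lesssim H^{-18}\sqrt n$.

Now suppose that $R$ passes. Adding a constant to $\bar Mv$ gives a function $g(i)=\sum_lg_l(c^l_i)$ with $\nbr{\one_R-g}\le2H^{-17}\sqrt n$. Put $\zeta=H^{-10}$. Then $|\one_R-g|\le\zeta$ on all but $4H^{-14}n$ rows.

Given the weights, the rows of $U$ are i.i.d.\ points in $\RR^{sk}$. By the Vapnik--Chervonenkis inequality, the empirical and true distribution functions of \emph{every} sum $\sum_lg_l$ differ by $\lesssim n^{-\eps/2}\le H^{-100}$. Under the true distribution the $g_l$ are independent random variables. Their sum lies within $\zeta$ of $\{0,1\}$ with probability at least $1-\zeta$.

Split the sum into a prefix $G_1$ and the complementary suffix $G_2$. Let primes denote independent copies, and let $\chi(z)=z(1-z)$. Then
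\[
\chi(G_1+G_2)-\chi(G_1'+G_2)-\chi(G_1+G_2')+\chi(G_1'+G_2')=-2(G_1-G_1')(G_2-G_2').
\]
So $|G_1-G_1'||G_2-G_2'|\le4\zeta$ with probability at least $1-4\zeta$. Call a variable $G$ \emph{tight} if $\Pr(|G-G'|>2\sqrt\zeta)\le2\sqrt\zeta$. By independence, $G_1$ or $G_2$ is tight.

Take the largest $l\le s$ for which $g_1+\dots+g_{l-1}$ is tight. Then $g_{l+1}+\dots+g_s$ is tight too. A tight variable is within $2\sqrt\zeta$ of some constant with probability at least $1-2\sqrt\zeta$. So $g-g_l$ is within $4\sqrt\zeta$ of a constant $z_0$ with probability at least $1-4\sqrt\zeta$.

Return to the empirical distribution. On all but $6H^{-5}n$ rows we have $|\one_R(i)-g_l(c^l_i)-z_0|<1/2$. On those rows, membership in $R$ is determined by $c^l_i$.
\end{proof}

\begin{lemma}[Validation]\label{lem:valid}
W.o.p.\ the following holds for all candidates. If $R$ passes the additivity test and $(R,R')$ passes the margin test, then $R$ and $R'$ are exact unions of clusters of one stencil $l$. Link two columns if their values under $\varphi_R$ differ by less than $2\gamma$, and link rows in the same way using $\varphi_{R'}$. The connected components coarsen the partitions of stencil $l$. For a typical stencil, the candidate pair $(A_1,B_1)$ passes both tests and yields its partitions exactly.
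\end{lemma}
\begin{proof}
Take $l$ from Lemma~\ref{lem:additive}. Let $e$ and $e'$ be the distances of $R$ and $R'$ from the nearest unions of clusters of stencil $l$, so $e\le n/H^4$.

By Lemma~\ref{lem:profile}, the profile $\varphi_R$ differs by less than $\gamma$ from a function of $d^l$, except at $\lesssim e/H^2$ columns. Two unexceptional columns of one cluster have profile values less than $2\gamma$ apart. By the margin test, both or neither lie in $R'$. Hence $e'\le e/2$. The same argument in the other direction gives $e\le e'/2$. So $e=e'=0$.

Lemma~\ref{lem:profile} now has no exceptional indices, so each cluster lies inside one component. For $(A_1,B_1)$ in a typical stencil, the profile values on distinct clusters differ by $\gtrsim n$, by Lemma~\ref{lem:large}(a). This exceeds $2\gamma$. So the margin test is passed and distinct clusters are not linked.
\end{proof}

\subsection{Algorithm}

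Algorithm~\ref{alg:main} collects the steps.

\begin{algorithm}[h]
\caption{SmallClustersFirst}\label{alg:main}
\begin{algorithmic}[1]
\STATE Split the observations into batches and compute $Y$ (Lemma~\ref{lem:complete}).
\STATE List seeds at label $a_0$ (Lemma~\ref{lem:seed}).
\STATE Grow and clean them into candidates (Lemmas~\ref{lem:grow} and \ref{lem:cand}).
\STATE Turn each candidate pair that passes both tests into a pair of partitions (Lemma~\ref{lem:valid}).
\STATE Keep the pairs whose row partition has more than $\sqrt k$ cells of size at least $n^{3/4}$.
\STATE Group two pairs together if the common refinement of their row partitions has at most $k$ cells.
\STATE For each group, output the common refinement of its row partitions, that of its column partitions, and the averages of $Y$ over the resulting blocks.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
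There are $n^{O(1/h)}$ listed seeds and $O(1/h)$ rounds, and each round multiplies the list size by $n^{O(1)}$. So the running time is $n^{O(1/h)}$, and a bounded number of batches suffices.

By Lemma~\ref{lem:valid}, every pair from line 4 coarsens a planted stencil. We claim that line 6 groups the pairs exactly by stencil. Two coarsenings of the same stencil have a common refinement with at most $k$ cells. On the other hand, given their sizes, clusters of different stencils are independent uniform subsets. So w.o.p.\ any two of them of size at least $n^{2/3}$ intersect. Each cell of size at least $n^{3/4}$ contains such a cluster. Two pairs kept in line 5 that come from different stencils thus have a common refinement with more than $k$ cells. This proves the claim, and (i) follows.

By Lemmas~\ref{lem:cand} and \ref{lem:valid}, line 4 produces the exact partitions of $s-o(s)$ typical stencils. They survive line 5, because $|A_a|\ge n^{4/5}/L$ for all $a\le(\alpha/5)\log n$. Refining an exact partition by its own coarsenings does not change it. This proves (ii).

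For (iii), let $P$ and $Q$ be the orthogonal projections onto vectors constant on the row and column clusters of such a stencil. Their ranks are at most $k$, and the estimate is $PYQ$. Since $P\bar S^lQ=\bar S^l$, Lemmas~\ref{lem:complete} and \ref{lem:conc}(c) give
\[
\nbr{PYQ-\bar S^l}_{\rm Frob}\le\sqrt k\nbr{Y-\bar X}+\nbr{P\bar N^l}_{\rm Frob}\lesssim\nu+\sqrt{sn}\lesssim n^{1-3\eps/8}.
\]
Divide by $n$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

The converse is a standard information count. A partition carries order $n$ bits, while a noisy rating carries $O(\log n)$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\mathcal I_l$ be the mutual information between the $l$th row partition and the data. The partitions are independent, and $\EE M_{ij}^2\le s\tau^2$. The capacity bound for the Gaussian channel gives
\[
\sum_l\mathcal I_l\le\tfrac12pn^2\log(1+s\tau^2/\sigma^2)=o(sn).
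\]
Fix a small $\delta>0$. Call a partition \emph{split} if it has a cell of some size $m\in[\delta n,(1-\delta)n]$. Its orbit under permutations of the rows has at least $\delta\binom nm\ge\delta2^{\delta n}$ elements. By exchangeability, its prior probability is at most $2^{-\delta n}/\delta$.

Consider the event that the $l$th partition is split and is output. If the data were independent of that partition, this event would have probability at most $s2^{-\delta n}/\delta$. By the data processing inequality for relative entropy, its true probability is at most
\[
\frac{\mathcal I_l+\log2}{\delta n\log2-\log(s/\delta)} .
\]
These bounds sum to $o(s)$. A partition fails to be split with probability at most $\Pr(\vartheta_1\notin[2\delta,1-2\delta])+o(1)$. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Discussion}\label{sec:disc}

In the additive co-clustering model with Chinese restaurant partitions and constant positive noise, the number of ratings per user needed to recover most stencils is $s$ up to a factor $n^{\eps}$, for every fixed $\eps>0$. This is true whether or not computation is limited to polynomial time. For data from the model, the clusters are therefore features of the ratings and not artifacts of a fitting procedure. The nonparametric prior is usually chosen so that the number of clusters need not be specified. Here it also supplies a path from sparse structure, which is easy to find, to dense structure, which carries the signal.

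The result has limits. It is asymptotic, the exponent in the running time is large, and we report no experiments. We hold the variances in a bounded range, whereas \cite{accams} draws them from inverse gamma priors. We estimate templates only up to row and column effects. We prove nothing about the Gibbs sampler. Finally, the experiments in \cite{accams} cap the number of clusters per stencil, and a constant cap removes the range of scales that our argument uses.

Two questions seem most natural. Can the factor $n^\eps$ be replaced by a power of $\log n$ while keeping polynomial time? And can a local method, such as a sampler that fits small clusters before large ones, follow the same path?

\end{document}
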